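# Completion by Gamma-convergence without uniqueness of the state

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** — On étudie la relaxation de problèmes de contrôle dont l'état minimise une fonctionnelle équi-coercive dépendant d'un paramètre, sans supposer l'unicité de l'état. Sous une hypothèse de stabilité du coût et une hypothèse de séparation des états, la Γ-complétion des contrôles donne le problème relaxé pour tout paramètre hors d'une réunion dénombrable d'hypersurfaces lipschitziennes.

**ABSTRACT.** — We study the relaxation of

$$\min\{J(u,y): y\in\operatorname{argmin}(G(u,\cdot)+p)\},$$

where the functionals $G(u,\cdot)$ are equi-coercive with bounded minima and $p$ varies in a separable Banach space of continuous perturbations that preserve coerciveness. The state need not be unique. We assume that the cost does not distinguish between recovery sequences, and that perturbations and controls can separate each relaxed state from the others. Then the Γ-completion of the controls gives the relaxed problem for every $p$ outside countably many Lipschitz hypersurfaces. This bound on the exceptional set is optimal, and we characterize the families of perturbations that work for all problems. In Dirichlet shape optimization with a nonconvex potential of quadratic growth, a positive source and nonnegative states, at most countably many intensities of the source are exceptional.

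## 1. Introduction and preliminary results

Consider an optimal control problem

$$\min\{J(u,y): u\in U,\ y\in\operatorname{argmin}G(u,\cdot)\},\tag{1.1}$$

with cost functional $J$, state functional $G$, a set $U$ of controls and a metric space $Y$ of states. Belloni, Buttazzo and Freddi [1] complete $U$ with respect to the Γ-convergence of the functionals $G(u,\cdot)$. Their main result, [1, Theorem 2.6], says that the relaxation of (1.1) is a problem of the same form on the completion $\widehat U$. It requires that every limit functional have exactly one minimizer, and that $J$ be continuous in $y$ uniformly in $u$.

The closest later result known to us is due to Davoli, Ferreira, Kreisbeck and Schönberger [9, Theorem 2.5]. For denoising problems they assume Mosco convergence, and uniqueness at all the controls added by the completion. For nonconvex energies uniqueness is not available, and Cueto and Siktar [6] point to this as the obstacle to passing to the limit in their control problems.

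The obstacle is real. A minimizer of a Γ-limit need not be a limit of minimizers, and the relaxation formula may then be false [1, Example 2.9]. So no theorem can cover every $G$. We show that the failure is confined to a set of data of codimension one. To this end we consider the family of problems

$$\min\{J(u,y):u\in U,\ y\in\operatorname{argmin}(G(u,\cdot)+p)\},\tag{1.2}$$

where $p$ is a continuous term, for instance a source, depending linearly on a parameter.

In Theorem 2.3 we replace uniqueness by a separation property, and we require continuity of the cost only along recovery sequences. The relaxation formula then holds for all $p$ outside countably many Lipschitz hypersurfaces. For these $p$ it also relaxes the problem in which the worst minimizer is selected. The theorem of [1] is the case of the trivial parameter space. Separation always holds for the family $\lambda\|y\|^2-2(f,y)$ in a Hilbert space, although uniqueness may fail at the optimal control for an open set of $(\lambda,f)$. Theorems 2.8 and 2.9 show that neither the separation property nor the size of the exceptional set can be improved in general.

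In Section 3 we add nonconvex potentials to two examples of [1]. For Dirichlet shape optimization with a positive source $tf$ and nonnegative states, the single parameter $t$ is enough and the exceptional set is countable. An example shows that it can be nonempty. For two-phase conductors with a Ginzburg–Landau potential, in dimension at most three, it is enough to vary the source.

Generic results of a related kind are known for Stackelberg games. Von Stengel and Zamir [13] prove that the leader's payoff in a generic bimatrix game does not depend on how ties are broken. Bressan and Jiang [2] treat smooth games in which the leader has one variable, and Kenderov and Lucchetti [10] study generic well-posedness of sup-inf problems. The idea of breaking ties by perturbing the follower's criterion goes back at least to Molodtsov [11].

Throughout, $(Y,d)$ is a separable metric space and state functionals take values in $]-\infty,+\infty]$. A functional is *coercive* if its sublevel sets are relatively compact, and $\chi_E$ equals $0$ on $E$ and $+\infty$ elsewhere. We use the following facts from [7, Chapters 6, 7 and Theorem 10.22].

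**THEOREM 1.1.** — *Let $\Psi$ be lower semicontinuous and coercive, and let $S_\Psi(Y)$ be the set of lower semicontinuous functionals $G\ge\Psi$.*

*i) Γ-convergence on $S_\Psi(Y)$ is induced by a distance $\delta_\Gamma$ which makes $S_\Psi(Y)$ compact.*

*ii) If $G_h\to G\not\equiv+\infty$ in $S_\Psi(Y)$, then $\min G_h\to\min G$, and every sequence of minimizers of $G_h$ has a subsequence converging to a minimizer of $G$.*

*iii) Let $G_h$ Γ-converge to $G$, and let $g_h,g$ be real continuous functions with $g_h(y_h)\to g(y)$ whenever $y_h\to y$. Then $G_h+g_h$ Γ-converges to $G+g$.*

Let $P$ be a separable Banach space. A *Lipschitz hypersurface* is a set $\{w+\phi(w)e:w\in H\}$, where $H$ is a closed hyperplane through the origin, $e\notin H$, and $\phi:H\to\mathbb R$ is Lipschitz. We call a set *thin* if it is covered by countably many Lipschitz hypersurfaces. Thin sets are of first category, and Lebesgue negligible in finite dimension. They are countable if $P=\mathbb R$ and empty if $P=\{0\}$.

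The next criterion is the classical cone argument, used by Zajíček [14] for monotone operators.

**LEMMA 1.2.** — *Let $E\subseteq P$. Suppose that for every $p\in E$ there are $q\in P$ and $\rho,\delta>0$ such that $p+\varepsilon q'\notin E$ whenever $0<\varepsilon<\delta$ and $\|q'-q\|<\rho$. Then $E$ is thin.*

*Proof.* — Reducing $\rho$ and $\delta$, we may take them rational and take $q$ in a fixed countable dense set. After a countable decomposition we may thus assume that $E\ne\emptyset$ and that $q,\rho,\delta$ do not depend on $p$. Then $q\ne0$, since otherwise $q'=0$ would give $p\notin E$.

Choose $\ell\in P^*$ with $\ell(q)=1$. By separability we may also assume $\|\ell\|\operatorname{diam}E<\delta$. Given $p,p'\in E$, after exchanging them if necessary, write $p'-p=w+sq$ with $w\in\ker\ell$ and $0\le s<\delta$. If $\|w\|<\rho s$, then $p'=p+s(q+w/s)\notin E$, which is false. Hence $s\le\|w\|/\rho$. So $E$ is the graph of a Lipschitz function on a subset of $\ker\ell$, and this function has a Lipschitz extension to $\ker\ell$. □

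## 2. Relaxation without uniqueness

Let $U$ be a nonempty set. We assume that, for some lower semicontinuous coercive $\Psi$,

$$G(u,\cdot)\in S_\Psi(Y)\ \text{ for every }u\in U,\qquad \sup_{u\in U}\min_Y G(u,\cdot)<+\infty.\tag{2.1}$$

Let $\widehat U$ be the closure of $\{G(u,\cdot):u\in U\}$ in $S_\Psi(Y)$, and write $\widehat G(\hat u,\cdot)$ for the functional $\hat u\in\widehat U$. The space $\widehat U$ is compact, and by (2.1) none of its elements is identically $+\infty$. Statements of convergence or distance for a control $u\in U$ refer to $G(u,\cdot)$. We do not need $u\mapsto G(u,\cdot)$ to be one-to-one.

The parameters satisfy the following condition.

**(2.2)** $P$ is a separable Banach space, and $(p,y)\mapsto p(y)$ is a continuous real function on $P\times Y$, linear in $p$. An open set $\mathcal O\subseteq P$ is given. Every point of $\mathcal O$ has a neighbourhood such that all the functionals $G(u,\cdot)+p'$, with $u\in U$ and $p'$ in that neighbourhood, are bounded below by one lower semicontinuous coercive function.

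In particular, for each compact $C\subseteq Y$ there is $\Lambda>0$ with $|q(z)|\le\Lambda\|q\|$ for $q\in P$, $z\in C$. For $p\in\mathcal O$ we set

$$m_p(\hat u)=\min_Y\big(\widehat G(\hat u,\cdot)+p\big),\qquad M_p(\hat u)=\operatorname{argmin}\big(\widehat G(\hat u,\cdot)+p\big).$$

We say that a sequence $(u_h,y_h)$ in $U\times Y$, with $G(u_h,y_h)$ finite, *realizes* $(\hat u,y)$ if

$$u_h\to\hat u,\qquad y_h\to y,\qquad G(u_h,y_h)\to\widehat G(\hat u,y)<+\infty.$$

On the cost we assume the following.

**(2.3)** $J$ is real valued on $\{G<+\infty\}$. If $(u_h,y_h)$ and $(u_h,z_h)$ realize the same pair, then $J(u_h,y_h)-J(u_h,z_h)\to0$.

The relaxed cost, which does not depend on $p$ and may be infinite, is

$$\widetilde J(\hat u,y)=\inf\Big\{\liminf_{h\to\infty}J(u_h,y_h):(u_h,y_h)\text{ realizes }(\hat u,y)\Big\}.\tag{2.4}$$

The completed problem is

$$\min\{\widetilde J(\hat u,y):\hat u\in\widehat U,\ y\in M_p(\hat u)\}.\tag{2.5}$$

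Let $\widehat F_p(\hat u,y)=\widetilde J(\hat u,y)$ if $y\in M_p(\hat u)$, and $\widehat F_p(\hat u,y)=+\infty$ otherwise. We wish to compare $\widehat F_p$ with the relaxation of (1.2), namely

$$\overline F_p(\hat u,y)=\inf\Big\{\liminf_{h\to\infty}J(u_h,y_h):u_h\in U,\ y_h\in M_p(u_h),\ u_h\to\hat u,\ y_h\to y\Big\}.$$

**LEMMA 2.1.** — *Assume (2.1)–(2.3), and let $p\in\mathcal O$.*

*i) The function $m$ is continuous on $\mathcal O\times\widehat U$, and the sets $M_p(\hat u)$ are nonempty and compact. If $(p_h,\hat u_h)\to(p,\hat u)$ and $z_h\in M_{p_h}(\hat u_h)$, then a subsequence of $(z_h)$ converges to a point of $M_p(\hat u)$.*

*ii) All the sets $M_{p'}(\hat v)$, with $p'$ near $p$ and $\hat v\in\widehat U$, lie in one compact subset of $Y$.*

*iii) $\widehat F_p$ is lower semicontinuous and coercive, and $\widehat F_p\le\overline F_p$.*

*Proof.* — The lower bound in (2.2) passes to Γ-limits, so i) follows from Theorem 1.1. Since $\widehat U$ is compact, $m_{p'}(\hat v)$ is bounded above for $p'$ near $p$ and all $\hat v$. Together with the lower bound, this gives ii).

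By i), the graph of $M_p$ is compact. On this graph $\widehat G(\hat u,y)=m_p(\hat u)-p(y)$ is continuous. Hence every sequence in the definition of $\overline F_p(\hat u,y)$ realizes $(\hat u,y)$, with $y\in M_p(\hat u)$, and $\widehat F_p\le\overline F_p$.

Finally, let $(\hat u_k,y_k)\to(\hat u,y)$ in the graph, with $\widetilde J(\hat u_k,y_k)<c$. Choosing a suitable term from a realizing sequence of each $(\hat u_k,y_k)$, we obtain a sequence which realizes $(\hat u,y)$ and has $J<c$. Thus $\widetilde J(\hat u,y)\le c$. □

Ties between minimizers can be broken by moving the parameter, the control, or both. The next definition allows for all three possibilities.

**DEFINITION 2.2.** — Let $\widehat F_p(\hat u,y)<+\infty$. A continuous function $a:Y\to\mathbb R$ is *absorbed* at $(\hat u,y)$ if for all small $\varepsilon>0$ there is $\hat u_\varepsilon\in\widehat U$ with

$$\widehat G(\hat u_\varepsilon,\cdot)=\widehat G(\hat u,\cdot)+\varepsilon a,\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\widetilde J(\hat u_\varepsilon,y)\le\widetilde J(\hat u,y).\tag{2.6}$$

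The pair $(\hat u,y)$ is *separated* at $p$ if for every compact $K\subseteq M_p(\hat u)\setminus\{y\}$ there are $q\in P$ and an absorbed function $a$ such that

$$(q+a)(y)<(q+a)(z)\qquad\text{for every }z\in K.\tag{2.7}$$

The function $a=0$ is always absorbed. Moreover $\hat u_\varepsilon\to\hat u$ as $\varepsilon\to0$, by Theorem 1.1 iii).

**THEOREM 2.3.** — *Assume (2.1)–(2.3). There is a thin set $N\subseteq P$ such that, for every $p\in\mathcal O\setminus N$, every pair $(\hat u,y)$ separated at $p$ has the following property:*

**(R)** *there is a sequence $u_h\to\hat u$ in $U$ such that, for every choice of $z_h\in M_p(u_h)$, we have $z_h\to y$ and $J(u_h,z_h)\to\widetilde J(\hat u,y)$.*

*In particular, assume that*

**(2.8)** *for every $p\in\mathcal O$, every pair with $\widehat F_p(\hat u,y)<+\infty$ is separated at $p$.*

*Then (2.5) is the relaxed problem of (1.2) for every $p\in\mathcal O\setminus N$, that is,*

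$$\widehat F_p=\overline F_p\quad\text{on }\widehat U\times Y.$$

*Proof.* — Fix countable bases of $\widehat U$ and $Y$. Consider the triples $\tau=(V,B,c)$, where $V$ and $B$ belong to these bases and $c\in\mathbb Q$.

Let $O_\tau$ be the set of $p\in\mathcal O$ for which some $u\in U$ satisfies

$$G(u,\cdot)\in V,\qquad M_p(u)\subseteq B,\qquad J(u,z)<c\ \text{ for all }z\in M_p(u).$$

Let $E_\tau$ be the set of $p\in\mathcal O\setminus O_\tau$ for which some pair $(\hat u,y)\in V\times B$ is separated at $p$ and has $\widetilde J(\hat u,y)<c$. We show that $E_\tau$ satisfies the hypothesis of Lemma 1.2. Fix $p\in E_\tau$ and a corresponding pair $(\hat u,y)$.

*Step 1: choice of neighbourhoods.* Choose $c'$ with $\widetilde J(\hat u,y)<c'<c$. There is $\eta>0$ such that

$$|J(u,z)-J(u,z')|<c-c'\tag{2.9}$$

whenever $\delta_\Gamma(u,\hat u)<\eta$, the points $z,z'$ belong to $B_\eta(y)$, and both $G(u,z)$ and $G(u,z')$ are less than $\widehat G(\hat u,y)+\eta$. Otherwise, letting $\eta\to0$ and using the Γ-liminf inequality, we would find two realizing sequences which contradict (2.3).

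Recall that $m_p(\hat u)-p(y)=\widehat G(\hat u,y)$. By continuity we can choose

- $r\in\,]0,\eta[$ with $B_r(y)\subseteq B$,
- an open neighbourhood $V'\subseteq V$ of $\hat u$, contained in the $\eta$-ball around $\hat u$,
- a neighbourhood $\mathcal O'\subseteq\mathcal O$ of $p$,

such that

$$m_{p'}(\hat v)-p'(z)<\widehat G(\hat u,y)+\eta\qquad\text{for }(p',\hat v,z)\in\mathcal O'\times V'\times B_r(y).\tag{2.10}$$

By Lemma 2.1 ii) we may assume that all the sets $M_{p'}(\hat v)$ with $p'\in\mathcal O'$ lie in a compact set $C$. Let $\Lambda$ be the constant associated with $C$ after (2.2).

*Step 2: localization of the minimizers.* Put $K=M_p(\hat u)\setminus B_r(y)$, and take $q$ and $a$ as in (2.7). By compactness there is $\gamma>0$ with $(q+a)(z)\ge(q+a)(y)+\gamma$ on $K$. Set $\rho=\gamma/(4\Lambda)$. We claim that, for all sufficiently small $\varepsilon>0$,

$$M_{p+\varepsilon q'}(\hat u_\varepsilon)\subseteq B_r(y)\qquad\text{whenever }\|q'-q\|<\rho.\tag{2.11}$$

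If not, there are $\varepsilon_k\to0$, $\|q_k-q\|<\rho$ and $z_k\in M_{p+\varepsilon_kq_k}(\hat u_{\varepsilon_k})\setminus B_r(y)$. By Lemma 2.1 i), a subsequence of $(z_k)$ converges to some $z\in K$. The minimality of $z_k$ gives

$$\widehat G(\hat u,z_k)+p(z_k)+\varepsilon_k(q_k+a)(z_k)\le\widehat G(\hat u,y)+p(y)+\varepsilon_k(q_k+a)(y).$$

Since $y\in M_p(\hat u)$, it follows that $(q_k+a)(z_k)\le(q_k+a)(y)$. For large $k$ this implies

$$(q+a)(z_k)\le(q+a)(y)+2\Lambda\rho=(q+a)(y)+\gamma/2.$$

In the limit we contradict the choice of $\gamma$, and (2.11) is proved.

*Step 3: return to the original controls.* Choose $\delta>0$ such that, for $0<\varepsilon<\delta$ and $\|q'-q\|<\rho$, inclusion (2.11) holds and

$$p':=p+\varepsilon q'\in\mathcal O',\qquad\hat u_\varepsilon\in V',\qquad\varepsilon a(y)<\eta,\qquad\widetilde J(\hat u_\varepsilon,y)<c'.$$

Fix such $\varepsilon$ and $q'$. Take $(u_h,y_h)$ realizing $(\hat u_\varepsilon,y)$ with $J(u_h,y_h)<c'$. For large $h$ we have

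$$G(u_h,\cdot)\in V',\qquad y_h\in B_r(y),\qquad G(u_h,y_h)<\widehat G(\hat u,y)+\eta.$$

By (2.11) and Lemma 2.1 i), we also have $M_{p'}(u_h)\subseteq B_r(y)$ for large $h$. For each $z\in M_{p'}(u_h)$, inequality (2.10) then gives

$$G(u_h,z)=m_{p'}(u_h)-p'(z)<\widehat G(\hat u,y)+\eta.$$

Applying (2.9) to $z$ and $y_h$, we get $J(u_h,z)<c$. Therefore $p'\in O_\tau$, and so $p'\notin E_\tau$. By Lemma 1.2, $E_\tau$ is thin.

*Step 4: conclusion.* The countable union $N=\bigcup_\tau E_\tau$ is thin. Let $p\in\mathcal O\setminus N$, and let $(\hat u,y)$ be separated at $p$. Choose triples $\tau_h=(V_h,B_h,c_h)$ such that $V_h\times B_h$ contains $(\hat u,y)$ and has diameter tending to zero, while $c_h$ decreases strictly to $\widetilde J(\hat u,y)$.

Since $p\notin E_{\tau_h}$, we have $p\in O_{\tau_h}$. The corresponding controls satisfy $u_h\to\hat u$, and for every choice of $z_h\in M_p(u_h)$ we have $z_h\to y$ and $\limsup J(u_h,z_h)\le\widetilde J(\hat u,y)$. The inequality for the lower limit is Lemma 2.1 iii). This proves (R).

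Under (2.8), property (R) gives $\overline F_p\le\widehat F_p$, and Lemma 2.1 iii) gives the reverse inequality. □

Call $p$ *regular* if (R) holds for every pair with $\widehat F_p<+\infty$. Thus, under (2.8), all parameters in $\mathcal O$ outside a thin set are regular. Define the best-case and worst-case costs of a control by

$$I_p^-(u)=\inf_{y\in M_p(u)}J(u,y),\qquad I_p^+(u)=\sup_{y\in M_p(u)}J(u,y).$$

**PROPOSITION 2.4.** — *Assume (2.1)–(2.3), and let $p$ be regular. Then $\widehat F_p=\overline F_p$, and:*

*i) problem (2.5) has a solution, and $\min\widehat F_p=\inf_UI_p^-=\inf_UI_p^+$;*

*ii) the solutions of (2.5) are exactly the cluster points of the minimizing sequences of (1.2), and every minimizing sequence has a cluster point;*

*iii) $I_p^-$ and $I_p^+$ have the same lower semicontinuous envelope on $\widehat U$, namely $\hat u\mapsto\min_{y\in M_p(\hat u)}\widetilde J(\hat u,y)$.*

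*Proof.* — Existence and the inequalities $\min\widehat F_p\le\inf I_p^-\le\inf I_p^+$ follow from Lemma 2.1 iii). Along the sequence given by (R), both $I_p^-(u_h)$ and $I_p^+(u_h)$ tend to $\widetilde J(\hat u,y)$. Applied to a solution of (2.5), this proves i) and shows that every solution is the limit of a minimizing sequence. The rest of ii) follows from Lemma 2.1.

The same use of (R) gives the upper bound in iii). For the lower bound, let $u_h\to\hat u$, choose $z_h\in M_p(u_h)$ almost attaining $I_p^-(u_h)$, and apply Lemma 2.1 i) and iii). □

*Remark 2.5.* — Under the hypotheses of [1, Theorem 2.6], take $P=\{0\}$. Existence of a minimizer for every $\hat u$ gives the bound in (2.1), and uniqueness makes (2.7) vacuous.

The continuity hypothesis of [1] implies $J(u_h,y_h)-J(u_h,z_h)\to0$ for any two sequences $y_h,z_h$ with the same limit. So (2.3) holds. Replacing an arbitrary sequence by a recovery sequence, we also see that $\widetilde J$ coincides on $\{\widehat G<+\infty\}$ with the lower semicontinuous envelope $\widehat J$ used in [1]. A thin subset of $\{0\}$ is empty, so Theorem 2.3 contains that theorem. Condition (2.3) plays the role that Mosco convergence has in [9].

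**COROLLARY 2.6.** — *Assume only (2.1) and (2.3). In each of the following cases, all $p\in\mathcal O$ outside a thin set are regular.*

*i) $Y$ is a subset of a separable Hilbert space $H$ with the norm distance, $P=\mathbb R\times H$, $\mathcal O=\,]0,+\infty[\,\times H$, and $p(y)=\lambda\|y\|^2-2(f,y)$ for $p=(\lambda,f)$.*

*ii) $Y$ is arbitrary, $(x_k)$ is dense in $Y$, $\mathcal O=P=\ell^1$, and $p(y)=\sum_kp_k\min\{d(y,x_k),1\}$.*

*Proof.* — The perturbations are bounded below, locally uniformly with respect to $p\in\mathcal O$, so (2.2) holds. We verify (2.7) with $a=0$. In case i) take $q=(1,y)$, for which $q(z)-q(y)=\|z-y\|^2$. In case ii) take the $k$-th unit vector, where $d(y,x_k)<\frac13\min\{d(y,K),1\}$. □

*Example 2.7.* — The perturbation does not restore uniqueness. Take $Y=\mathbb R$, $U=\mathbb Q\cap[-1,1]$, $G(u,y)=y^4-2y^2-2uy$ and $J(u,y)=y^2$, with the family of Corollary 2.6 i). For all $0<\lambda<2$ and $|f|<1$, the optimal relaxed control is $\hat u=-f$, and it has the two states $\pm\sqrt{1-\lambda/2}$. If $f$ is irrational, this control is not in $U$. Thus the uniqueness assumptions of [1] and [9] both fail on a set of parameters of positive measure.

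We now show that Theorem 2.3 is sharp. First we identify the families of perturbations that work for every problem.

**THEOREM 2.8.** — *Let $P$ be a separable Banach space and let $p(y)$ be continuous on $P\times Y$ and linear in $p$. The following conditions are equivalent.*

*i) For every nonempty compact $K\subseteq Y$ and every $y\notin K$, there is $q\in P$ with $q(y)<\min_Kq$.*

*ii) For every problem satisfying (2.1)–(2.3), $\widehat F_p=\overline F_p$ for all $p\in\mathcal O$ outside a thin set.*

*iii) For every problem satisfying (2.1)–(2.3) with $\mathcal O=P$, there is at least one $p$ for which (1.2) and (2.5) have the same infimum.*

*Proof.* — Theorem 2.3 shows that i) implies ii). By Baire's theorem, ii) implies iii).

Suppose that i) fails for $K$ and $y_0$, and let $Z=K\cup\{y_0\}$. Take $U=P\times\,]0,1]$ and

$$G((q,\varepsilon),y)=q(y)-\min_Zq+\varepsilon1_{\{y_0\}}(y)+\chi_Z(y),\qquad J(y)=\min\Big\{1,\frac{d(y,y_0)}{d(y_0,K)}\Big\}.$$

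Conditions (2.1)–(2.3) hold with $\Psi=\chi_Z$ and $\mathcal O=P$. Let $p\in P$. Since $(p+q)(y_0)\ge\min_K(p+q)$ for all $q$, the point $y_0$ is a state for no control in $U$. Hence the infimum in (1.2) is $1$.

As $\varepsilon\to0$, the controls $(-p,\varepsilon)$ converge to some $\hat u$ with $M_p(\hat u)=Z$. Hence the minimum in (2.5) is $0$, and iii) fails. □

Linear functionals on a nontrivial normed space do not satisfy i), as one sees by taking $y$ to be the midpoint of two points. So, for a general $G$, varying only a source term is not enough.

**THEOREM 2.9.** — *Let $N$ be a thin subset of a separable Banach space $P\neq\{0\}$. There is a problem satisfying (2.1)–(2.3) and (2.8), with $Y$ compact and $\mathcal O=P$, such that $\widehat F_p\ne\overline F_p$ for every $p\in N$.*

*Proof.* — Cover $N$ by hypersurfaces $N_k=\{w+\phi_k(w)e_k:w\in H_k\}$, $k\ge1$, where $\phi_k$ is $L_k$-Lipschitz. For fixed $k$ write $v=w_v+s_ve_k$ with $w_v\in H_k$. The set

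$$D_k=\{\xi\in P^*:\xi(e_k)=1,\ |\xi(w)|\le L_k\|w\|\text{ for }w\in H_k\}$$

is weakly\* compact. By the Hahn–Banach theorem, $\min_{\xi\in D_k}\xi(v)=s_v-L_k\|w_v\|$. Choose $\theta_k>0$ so that $\theta_kD_k$ lies in the ball of radius $1/k$, and set

$$Y_k=\{1/k\}\times(\{0\}\cup\theta_kD_k),\qquad Y=\{(0,0)\}\cup\bigcup_kY_k,\qquad p(r,\xi)=\xi(p).$$

With the weak\* topology on the second factor, $Y$ is compact and metrizable. Each $Y_k$ is open and closed in $Y$, and the point $y_k=(1/k,0)$ is isolated.

The controls are the triples $u=(k,v,b)$, where $v\in P$ satisfies $s_v>\phi_k(w_v)$, and $b\in C(Y_k)$ satisfies $-1<b\le0$ and $b(y_k)=0$. Put

$$G(u,z)=\begin{cases}\max_{Y_k}v-v(z)+b(z)&\text{if }z\in Y_k,\\+\infty&\text{otherwise,}\end{cases}\qquad J(u,z)=\frac1{1+\min b}.$$

Conditions (2.1)–(2.3) hold with $\Psi=-1$.

We check (2.8). The domain of each $\widehat G(\hat u,\cdot)$ is either $\{(0,0)\}$ or a subset of one $Y_k$. In the first case there is nothing to prove. The point $y_k$ is separated by $q=e_k$.

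For any other $y\in Y_k$, choose $a\in C(Y)$ with $-1\le a\le0$, $a(y_k)=0$, and $a=-1$ only at $y$. A sequence realizing $(\hat u,y)$ with $J\le c$ eventually has controls of the form $(k,v_h,b_h)$. Replacing $b_h$ by $b_h+\varepsilon a$, with $\varepsilon<1/c$, gives controls which converge to $\widehat G(\hat u,\cdot)+\varepsilon a$ and have cost at most $(1/c-\varepsilon)^{-1}$. So $a$ is absorbed, and (2.7) holds with $q=0$.

Now let $p\in N_k$. If $y_k\in M_p(k,v,b)$, then $\xi(p-v)\ge0$ for all $\xi\in D_k$, that is, $s_p-s_v\ge L_k\|w_p-w_v\|$. This is impossible, because $s_p-s_v<\phi_k(w_p)-\phi_k(w_v)$. As $y_k$ is isolated, $\overline F_p(\cdot,y_k)\equiv+\infty$.

On the other hand, the controls $(k,p+e_k/h,0)$ converge to some $\hat u$ for which $\widehat G(\hat u,\cdot)+p$ is constant on $Y_k$. Hence $\widehat F_p(\hat u,y_k)=1$. □

## 3. Some examples

The first example is the shape optimization problem of [3] and [1, Section 3], with a nonconvex potential added. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and open, with first Dirichlet eigenvalue $\lambda_1$. Let $U$ be a nonempty family of open subsets of $\Omega$ which contains every open subset of each of its members. For instance, $U$ may consist of all open subsets, or of those with measure below a given bound.

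Let $W$ be a Carathéodory function with

$$-b(x)-\kappa s^2\le W(x,s)\le b(x)+Cs^2,\qquad b\in L^1(\Omega),\quad0\le\kappa<\lambda_1.\tag{3.1}$$

Take $Y=L^2(\Omega)$ and

$$G(A,y)=\int_\Omega\big[|Dy|^2+W(x,y)\big]\,dx\quad\text{if }y\in H^1_0(A),$$

with $G(A,y)=+\infty$ otherwise. A source $f\in L^2(\Omega)$ acts by $y\mapsto-2\int_\Omega fy\,dx$. The cost is

$$J(A,y)=J_0(A)+J_1(y),\tag{3.2}$$

where $J_0$ is real valued and nondecreasing with respect to inclusion, and $J_1:H^1_0(\Omega)\to\mathbb R$ is uniformly continuous on bounded sets.

This allows costs such as $\int_\Omega|Dy-Dy_0|^2dx$, which are not continuous in $L^2$; for these we do not compute (2.4) further. It also includes

$$J(A,y)=\int_\Omega j(x,y)\,dx,\qquad j\text{ Carathéodory},\quad|j(x,s)|\le b(x)+Cs^2,\tag{3.3}$$

for which $\widetilde J$ is the same integral.

For a bounded open set $A$, let $\mathcal M_0(A)$ be the set of nonnegative Borel measures on $A$, possibly infinite, which vanish on sets of capacity zero. Dal Maso and Mosco [8, Theorems 4.14 and 4.16] proved that the Γ-limits in $L^2$ of the functionals $\int|Dy|^2dx+\chi_{H^1_0(A')}$, with $A'\subseteq A$ open, are exactly the functionals

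$$E_\mu(y)=\int_A|Dy|^2dx+\int_Ay^2d\mu+\chi_{H^1_0(A)}(y),\qquad\mu\in\mathcal M_0(A).$$

The potential term is continuous on $L^2(\Omega)$. So the elements of $\widehat U$ have the form

$$\widehat G(\mu,y)=E_\mu(y)+\int_\Omega W(x,y)\,dx,\qquad\mu\in\mathcal M_0(\Omega),$$

and every $\mu$ occurs when $U$ consists of all open subsets of $\Omega$.

**THEOREM 3.1.** — *Assume (3.1) and (3.2).*

*i) Every source $f$ outside a thin subset of $L^2(\Omega)$ is regular.*

*ii) Suppose also that $W(x,s)\ge W(x,0)$ for $s\le0$, and fix $f\in L^2(\Omega)$ with $f>0$ a.e. Then the source $tf$ is regular for all but countably many $t>0$.*

*Proof.* — Conditions (2.1) and (2.2) follow from (3.1) and the theorems of Poincaré and Rellich.

If $(A_h,y_h)$ and $(A_h,z_h)$ realize $(\mu,y)$, then $\|Dy_h\|_2^2$ and $\|Dz_h\|_2^2$ tend to $E_\mu(y)$. The Γ-liminf inequality gives $\liminf\|D(y_h+z_h)/2\|_2^2\ge E_\mu(y)$. By the parallelogram identity, $y_h-z_h\to0$ in $H^1_0(\Omega)$. This proves (2.3).

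Next we show that

$$a(z)=\int_\Omega Vz^2\,dx\quad\text{is absorbed whenever }V\in L^\infty(\Omega),\ V\ge0.\tag{3.4}$$

Let $c>\widetilde J(\mu,y)$, and let $(A_h,y_h)$ realize $(\mu,y)$ with $J(A_h,y_h)<c$. Fix $0<\varepsilon\le1$. The theorem of Dal Maso and Mosco, applied in $A_h$, gives open sets $A_{h,k}\subseteq A_h$ such that $G(A_{h,k},\cdot)$ Γ-converges to $G(A_h,\cdot)+\varepsilon a$ as $k\to\infty$.

Let $y_{h,k}\to y_h$ be a recovery sequence. It converges weakly in $H^1_0(\Omega)$, and $\|Dy_{h,k}\|_2^2\to\|Dy_h\|_2^2+\varepsilon a(y_h)$. Consequently

$$\lim_{k\to\infty}\|D(y_{h,k}-y_h)\|_2^2=\varepsilon a(y_h).$$

Since $G(A_h,\cdot)+\varepsilon a\to\widehat G(\mu,\cdot)+\varepsilon a$ in the metric space $S_\Psi(Y)$, a diagonal choice gives a sequence $(A_h',y_h')$ realizing $(\mu+\varepsilon V\,dx,\,y)$, with

$$A_h'\subseteq A_h,\qquad\|D(y_h'-y_h)\|_2^2\to\varepsilon a(y).$$

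We have $J_0(A_h')\le J_0(A_h)$, and for large $h$ the states lie in a bounded subset of $H^1_0(\Omega)$ independent of $\varepsilon$. The uniform continuity of $J_1$ yields $\limsup_{\varepsilon\to0}\widetilde J(\mu+\varepsilon V\,dx,y)\le c$. This proves (3.4).

For i), take $P=L^2(\Omega)$. Given a state $y$, choose $V=1$ and the source $q=y$. Then $(q+a)(z)-(q+a)(y)=\|z-y\|_2^2$, so (2.8) holds and Theorem 2.3 applies.

For ii), take $P=\mathbb R$ and $\mathcal O=\,]0,+\infty[$, with $t$ acting as the source $tf$. Every $y\in M_t(\mu)$ is nonnegative, since otherwise $y^+$ would have strictly smaller energy. Let $K\subseteq M_t(\mu)\setminus\{y\}$ be compact. For $0<\delta\le1$ set

$$f_\delta=\min\{f,1/\delta\},\qquad V_\delta=\frac{f_\delta}{y+\delta}.$$

Choose $q=1$ and $V=V_\delta$. Completing the square, and using $V_\delta\ge V_1$, we obtain

$$\begin{aligned}(q+a)(z)-(q+a)(y)&=\int_\Omega V_\delta(z-y-\delta)^2dx-\delta^2\int_\Omega V_\delta\,dx-2\int_\Omega(f-f_\delta)(z-y)\,dx\\&\ge\int_\Omega V_1(z-y-\delta)^2dx-\delta\|f\|_1-2\|f-f_\delta\|_2\|z-y\|_2.\end{aligned}$$

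As $\delta\to0$, the last expression converges uniformly on $K$ to $\int_\Omega V_1(z-y)^2dx$. Since $0<V_1\le1$ a.e., this limit has a positive minimum on $K$. So (2.7) holds for small $\delta$. Theorem 2.3 applies, and thin subsets of $\mathbb R$ are countable. □

The potential $f/y$ behind this proof is suggested by the description of nonnegative relaxed states in the linear case, due to Chipot and Dal Maso [5]. It also gives the worst-case value at every intensity, exceptional or not. For the source $tf$ write

$$\hat v(t)=\min\widehat F_t,\qquad v^-(t)=\inf_UI_t^-,\qquad v^+(t)=\inf_UI_t^+.$$

**PROPOSITION 3.2.** — *In the setting of Theorem 3.1 ii), let $U$ consist of all open subsets of $\Omega$ and let $J$ be given by (3.3). Then $\hat v$ is nonincreasing and, for every $t>0$,*

$$\hat v(t)\le v^-(t)\le v^+(t)=\lim_{s\uparrow t}\hat v(s).$$

*Proof.* — The two inequalities follow from Lemma 2.1. Let $0<s<t$, and let $(\mu,y)$ solve (2.5) at intensity $s$. The measure

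$$\mu'=\mu+(t-s)\frac fy\,dx,$$

with density $+\infty$ where $y=0$, belongs to $\mathcal M_0(\Omega)$. The energy of $z$ for $(\mu',t)$ equals its energy for $(\mu,s)$ plus

$$(t-s)\int_\Omega\Big[\frac fy\,z^2-2fz\Big]dx.$$

This added term has $y$ as its unique minimizer. Hence $M_t(\mu')=\{y\}$. Approximating $\mu'$ by open sets and using Lemma 2.1 i), we get $v^+(t)\le\hat v(s)$. In particular $\hat v$ is nonincreasing.

For each $A$, the function $t\mapsto I_t^+(A)$ is upper semicontinuous by Lemma 2.1 i). So is the infimum $v^+$. Therefore

$$v^+(t)\ge\limsup_{s\uparrow t}v^+(s)\ge\lim_{s\uparrow t}\hat v(s),$$

which completes the proof. □

*Example 3.3.* — Exceptional intensities do occur, even for the best-case value. Let $\Omega$ be a ball, let $U$ consist of all its open subsets, and let $\varphi>0$ be the first eigenfunction with $\max\varphi=1$. Set $\lambda=\lambda_1+1$ and

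$$\omega(x,s)=(2+\lambda)\operatorname{dist}\big(s,\{0,\varphi(x),2\varphi(x)\}\big).$$

Take $f=1$, $j(x,s)=(s-\varphi(x))^2$, and

$$W(x,s)=\begin{cases}2s-\lambda\min\{s,2\}^2+\omega(x,s)&\text{if }s\ge0,\\0&\text{if }s\le0.\end{cases}$$

The hypotheses of Proposition 3.2 hold. We prove that $\hat v(1)=0<v^-(1)$. Put

$$Q(y)=\int_\Omega\big[|Dy|^2-\lambda y^2\big]dx,\qquad I(y)=\int_\Omega\omega(x,y)\,dx.$$

At $t=1$, the energy of a nonnegative $y\in H^1_0(A)$ is at least $Q(y)+I(y)$, with equality if $y\le2$. For $\mu=dx$ the energy of a nonnegative $y$ is therefore at least $Q(y)+\|y\|_2^2\ge0$, and it vanishes at $\varphi$. So $\varphi\in M_1(dx)$ and $\hat v(1)=0$.

Suppose that $y_h\in M_1(A_h)$ and $y_h\to\varphi$ in $L^2(\Omega)$. Let $w_h=(y_h-\varphi)^+$. Comparing $y_h$ with $\min\{y_h,\varphi\}\in H^1_0(A_h)$ and using $-\Delta\varphi=\lambda_1\varphi$, we find

$$\int_\Omega\big[|Dw_h|^2-2\varphi w_h-\lambda w_h^2+\omega(x,\varphi+w_h)\big]dx\le0.$$

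Where $w_h\le\varphi/2$, we have $\omega(x,\varphi+w_h)=(2+\lambda)w_h\ge2\varphi w_h+\lambda w_h^2$. On $B_h=\{w_h>\varphi/2\}$ we have $2\varphi w_h\le4w_h^2$. By the Hölder and Sobolev inequalities, for some $\theta>0$,

$$\|Dw_h\|_2^2\le(4+\lambda)\int_{B_h}w_h^2\,dx\le C|B_h|^\theta\|Dw_h\|_2^2.$$

Since $|B_h|\to0$, it follows that $0\le y_h\le\varphi$ for large $h$.

For such $h$ we have $I(2y_h)\le2I(y_h)$. Comparing $y_h$ with $0$ and with $2y_h$ gives

$$Q(y_h)+I(y_h)\le0,\qquad3Q(y_h)+I(y_h)\ge0.$$

Hence $I(y_h)=Q(y_h)=0$. The function $y_h/\varphi\in H^1_{\rm loc}(\Omega)$ thus takes only the values $0$ and $1$, so it is constant. Therefore $y_h=\varphi$ for large $h$. But $Q(\varphi)=-\|\varphi\|_2^2\ne0$, a contradiction. This proves $v^-(1)>0$.

The second example concerns two-phase conductors. Let $\Omega\subset\mathbb R^n$ be bounded and open, with $n\le3$, and let $0<\alpha<\beta$. The controls are the functions $u=\alpha1_A+\beta1_{\Omega\setminus A}$, with $A\subseteq\Omega$ Borel. Take $Y=L^4(\Omega)$ and

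$$G(u,y)=\int_\Omega\big[u|Dy|^2+(y^2-1)^2\big]dx+\chi_{H^1_0(\Omega)}(y),\qquad J(u,y)=\int_Ag\,dx+\int_\Omega j(x,y)\,dx,$$

where $g\in L^1(\Omega)$ and $j$ is as in (3.3).

The potential is continuous on $Y$, and the $L^2$ and $L^4$ topologies agree on bounded subsets of $H^1_0(\Omega)$. So the completion is the same as for the linear problem. It is the set of matrix fields $\mathbb A$ described by Murat and Tartar (see [12]), and

$$\widehat G(\mathbb A,y)=\int_\Omega\big[\mathbb ADy\cdot Dy+(y^2-1)^2\big]dx+\chi_{H^1_0(\Omega)}(y).$$

By the argument of Remark 2.5, $\widetilde J$ is also the relaxed cost of the linear problem, computed by Cabib [4]. Both are recalled in [1, Section 3]. Here we use no absorbed function, but the form of the potential makes the source alone sufficient.

**THEOREM 3.4.** — *For this problem, every source $f$ outside a thin subset of $L^2(\Omega)$ is regular.*

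*Proof.* — Conditions (2.1)–(2.3) hold with $\mathcal O=P=L^2(\Omega)$. Let $z\in M_f(\mathbb A)$. The derivative at $s=1$ of the energy of $sz$ vanishes, so

$$\int_\Omega\big[\mathbb ADz\cdot Dz-2z^2\big]dx=\int_\Omega\big[fz-2z^4\big]dx.$$

Substituting in the energy, we obtain

$$\int_\Omega(z^4+fz)\,dx=|\Omega|-m_f(\mathbb A).$$

The left-hand side is thus constant on $M_f(\mathbb A)$. If $y\ne z$ both belong to $M_f(\mathbb A)$, the strict convexity of $s^4$ gives

$$0=\int_\Omega\big[z^4-y^4+f(z-y)\big]dx>\int_\Omega(4y^3+f)(z-y)\,dx.$$

Since $H^1_0(\Omega)\subset L^6(\Omega)$, the source $q=4y^3+f$ belongs to $P$. It satisfies $q(z)>q(y)$ for all $z\in M_f(\mathbb A)\setminus\{y\}$. Hence (2.8) holds with $a=0$, and Theorem 2.3 applies. □
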